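\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\df}{=_{\rm def}}
\newcommand{\Jf}{J_{\delta,f}}
\newcommand{\JD}{J^\Delta_{\delta,f}}
\newcommand{\XF}{{\cal F}}

\begin{document}

\title{A note on the sharp threshold between the two submodular Jaccard distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every nonnegative, monotone, submodular set function, a weighted Jaccard distance fits between
Kosub's two submodular Jaccard distances once the larger one is raised from $t$ to $2t/(1+t)$.
This function is optimal at every $0<t<1$, even among distances of negative type.
Moreover, for fixed $0<t<s\le 1$ and sets from a known family of size $2^n$, the worst-case randomized
communication needed to tell ``larger distance at most $t$'' from ``smaller distance at least $s$'' is
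$O(1)$, $\Theta(n^{2/3})$, or $\Theta(n)$ according as $s$ is above, at, or below $2t/(1+t)$.
\end{abstract}

\noindent
The Jaccard distance owes much of its use to a property stronger than the triangle inequality:
by min-wise hashing, it can be estimated from a few random bits per set \cite{broder,charikar}.
Kosub \cite{kosub} considered two ways of replacing cardinality by a nonnegative, monotone, submodular
function $f$ on the subsets of a finite set $X$:
\[
\Jf(A,B)\df 1-\frac{f(A\cap B)}{f(A\cup B)},\qquad
\JD(A,B)\df \frac{f(A\triangle B)-f(\emptyset)}{f(A\cup B)},
\]
both being $0$ if $f(A\cup B)=0$. They satisfy $\Jf\le\JD$, with equality for modular $f$.
He proved the triangle inequality for $\JD$ and showed that it can fail for $\Jf$.
His theorems have recently been extended to further lattices and valuations \cite{badica}.
Related work treats the unnormalized metric $f(A\triangle B)$ \cite{gillenwater}, the connection between
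hashing and supermodularity \cite{berman}, and the approximate hashing of set similarities \cite{chierichetti}.

Thus some pseudometric, namely $\JD$ itself, always lies between the two distances.
We ask how much room is needed to fit in one that can be hashed. The answer is given by the function
\[\varphi(t)\df\frac{2t}{1+t}.\]
There always is a weighted Jaccard distance $d_f$ with $\Jf\le d_f\le\varphi(\JD)$
(Corollary~\ref{cor:sandwich}), and $\varphi$ cannot be lowered at any $0<t<1$ (Corollary~\ref{cor:optimal}).
Our main result is that this curve is a threshold for communication protocols of every kind.

Fix $0<t<s\le1$. Call a pair $(A,B)$ {\em close} if $\JD(A,B)\le t$ and {\em far} if $\Jf(A,B)\ge s$.
Alice and Bob know $f$ and a family $\XF\subseteq{\cal P}(X)$. They receive $A\in\XF$ and $B\in\XF$,
respectively, and have to tell close pairs from far pairs, using public coins and erring with probability at
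most $1/3$. Let $C_{t,s}(n)$ be the number of bits they need to exchange, in the worst case over all $X$,
$f$, and $\XF$ with $|\XF|\le 2^n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
\[
C_{t,s}(n)=\begin{cases}
O(1)&\text{if } s>\varphi(t),\\
\Theta(n^{2/3})&\text{if } s=\varphi(t),\\
\Theta(n)&\text{if } s<\varphi(t).
\end{cases}
\]
Let $C^*_{t,s}(n)$ be the same quantity for matroid rank functions $f$ with $|X|=n$ and $\XF={\cal P}(X)$,
so that $C^*_{t,s}(n)\le C_{t,s}(n)\le n+1$. We prove the linear lower bound even for $C^*_{t,s}$.

The closest earlier lower bound we know of is due to Sherstov and Storozhenko \cite[Theorem~1.8]{sherstov},
who determined the communication needed to approximate the dimension of a sum of two subspaces.
Applied to bases padded with common elements, their theorem gives another proof of the third case for
$C_{t,s}$, and hence of the optimality of $\varphi$. The ground set is then a whole vector space, however,
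and the bound obtained is only $O(\log^2|X|)$. To get a bound linear in $|X|$, and the exact order on the
curve, we build matroids by the method of Balcan and Harvey \cite{balcan} from a sparse random graph on strings.

We write $[k]=\{1,\dots,k\}$. Logarithms are binary, and hidden constants may depend on $t$ and $s$.
Unless further specified, $f$ is nonnegative, monotone, and submodular.
The {\em weighted Jaccard distance} of nonnegative vectors $u,v$ is
\[J_\delta(u,v)\df 1-\frac{\sum_i\min\{u_i,v_i\}}{\sum_i\max\{u_i,v_i\}},\qquad J_\delta(0,0)\df0.\]
It is hashed as follows \cite{broder,charikar}. Take a public sequence of independent uniform points in a
bounded region containing the sets $\{(i,y)\mid 0<y\le u_i\}$ for all vectors $u$ in question.
Assign to $u$ the first point in its set (a special symbol if $u=0$), and map the result to a public random
bit. The bits of $u$ and $v$ differ with probability $J_\delta(u,v)/2$.
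So $O(\gamma^{-2})$ bits suffice to estimate $J_\delta(u,v)$ with error less than $\gamma$, with probability $9/10$.
It also follows that $J_\delta$ has {\em negative type}, i.e., its values are the squared distances of points
in a Hilbert space. All $\ell_1$-metrics have negative type as well.

First, we construct $d_f$. Let $X=[\,|X|\,]$, and associate with $A\subseteq X$ its greedy vector $g^A$
in the sense of Edmonds \cite{edmonds}, with one extra coordinate:
\[g^A_0\df f(\emptyset),\qquad g^A_i\df f(A\cap[i])-f(A\cap[i-1])\quad\text{for } i\in X.\]
Define
\[d_f(A,B)\df J_\delta(g^A,g^B),\qquad R_f(A,B)\df 2-\frac{f(A)+f(B)}{f(A\cup B)},\]
where $R_f(A,B)\df0$ if $f(A\cup B)=0$. For entropy, $R_f$ is Rajski's distance \cite{rajski}.
Monotonicity and submodularity give $0\le R_f\le\Jf$. Finally, let
\[\psi(\rho,z)\df 1-\frac{1-z}{1+z-\rho}\qquad\text{for } 0\le\rho\le z\le1.\]
This function is nonincreasing in $\rho$ and nondecreasing in $z$, with $\psi(z,z)=z$ and $\psi(0,z)=\varphi(z)$.

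\begin{lemma}\label{lem:greedy}
For all $A,B\subseteq X$ there is a number $z$ such that
\[\Jf(A,B)\le z\le\JD(A,B)\qquad\text{and}\qquad d_f(A,B)=\psi\bigl(R_f(A,B),z\bigr).\]
\end{lemma}

\begin{proof}
Write $I=A\cap B$, $U=A\cup B$, and $D=A\triangle B$. If $f(U)=0$, take $z=0$. So let $f(U)>0$.
Each vector $g^S$ is nonnegative, is supported on $S\cup\{0\}$, and has sum $f(S)$.
By submodularity, $g^S_i\ge g^{S'}_i$ whenever $i\in S\subseteq S'$.
Hence $\theta\df\sum_i\min\{g^A_i,g^B_i\}$ satisfies $\theta\le\sum_i g^I_i=f(I)$ and
\begin{align*}
\theta&\ge f(\emptyset)+\sum_{i\in I}g^U_i=f(U)-\sum_{i\in D}g^U_i&&(\text{since }A,B\subseteq U)\\
&\ge f(U)-\sum_{i\in D}g^D_i=f(U)-f(D)+f(\emptyset)&&(\text{since }D\subseteq U).
\end{align*}
Thus $z\df1-\theta/f(U)$ lies in the stated range. The formula for $d_f$ follows from
$\sum_i\max\{g^A_i,g^B_i\}=f(A)+f(B)-\theta=f(U)\cdot(1+z-R_f(A,B))$.
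\end{proof}

\begin{corollary}\label{cor:sandwich}
Every nonnegative, monotone, submodular $f$ satisfies, for all $A,B\subseteq X$,
\[\Jf(A,B)~\le~ d_f(A,B)~\le~\varphi\bigl(\JD(A,B)\bigr)~\le~2\JD(A,B).\]
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:greedy} and $z\le\psi(\rho,z)\le\varphi(z)$.
\end{proof}

On the curve itself we need a second tool, which is a form of the ball-growing argument familiar from
distance oracles (cf.~\cite{mendel,thorup}).

\begin{lemma}\label{lem:balls}
Let $\rho$ be a known pseudometric on at most $2^n$ points, let $\eta>0$, and let $M\ge2$ be an integer.
One message of $O(n/M+\log M)$ bits tells $\rho(a,b)\le\eta$ from $\rho(a,b)>4M\eta$ with error
probability at most $1/10$.
\end{lemma}

\begin{proof}
Let $B_i$ be the closed ball of radius $2i\eta$ around Alice's point $a$.
She picks $0\le i<M$ with $|B_{i+1}|\le2^{n/M}|B_i|$ and finds the first point $p$ of $B_i$ in a public random
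order. Let $\ell=\lceil20\cdot2^{n/M}\rceil$. She sends $i$ and a public random hash value of $p$ in $[20\ell]$.
Bob takes the closed ball $B'$ of radius $(2i+1)\eta$ around $b$ and accepts if one of its first $\ell$ points
has this hash value.

If $\rho(a,b)\le\eta$ then $B_i\subseteq B'\subseteq B_{i+1}$. The expected position of $p$ in $B'$ is
$(|B'|+1)/(|B_i|+1)\le2^{n/M}$, so Bob accepts with probability at least $19/20$.
If $\rho(a,b)>4M\eta$ then $p\notin B'$, so he accepts with probability at most $1/20$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<t<s\le1$. If $s>\varphi(t)$ then $C_{t,s}(n)=O(1)$. If $s=\varphi(t)$ then $C_{t,s}(n)=O(n^{2/3})$.
In both cases a single message suffices.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:sandwich}, close pairs have $d_f\le\varphi(t)$ and far pairs have $d_f\ge s$.
For $s>\varphi(t)$, it is therefore enough to estimate $d_f$ with error less than $(s-\varphi(t))/2$.

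Let $s=\varphi(t)$. We recall why $R_f$ is a pseudometric. We may assume $f(A\cup B)>0$, and with
$W=f(A\cup B\cup C)$ we get
\begin{align*}
R_f(A,C)+R_f(C,B)
&\ge\frac{2\bigl(f(A\cup C)+f(B\cup C)-f(C)\bigr)-f(A)-f(B)}{W}\\
&\ge 2-\frac{f(A)+f(B)}{W}~\ge~R_f(A,B).
\end{align*}
All three steps use monotonicity, and the second also uses submodularity.

Let $n$ be large, $M=\lceil n^{1/3}\rceil$, and $\eta=s/(8M)$. Define $\gamma$ by
\[2\gamma\df s-\psi(\eta,t)=\frac{(1-t)\,\eta}{(1+t)(1+t-\eta)}=\Theta(1/M).\]
By Lemma~\ref{lem:greedy}, a close pair with $R_f\ge\eta$ has $d_f\le\psi(\eta,t)=s-2\gamma$.
A far pair with $R_f\le s/2$ has $d_f\ge\psi(s/2,s)\ge s+2\gamma$, because $\psi(s/2,s)$ is a constant larger than $s$.

Alice sends $O(M^2)$ bits from which Bob estimates $d_f$ with error less than $\gamma$, together with the
message of Lemma~\ref{lem:balls} for $R_f$ on $\XF$. Bob answers ``close'' if his estimate is at most
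$s-\gamma$, and ``far'' if it is at least $s+\gamma$. Otherwise $|d_f-s|<2\gamma$. In that case a close pair
has $R_f<\eta$ and a far pair has $R_f>s/2=4M\eta$, so Lemma~\ref{lem:balls} decides.
The error probability is at most $1/5$, and the cost is $O(M^2+n/M)=O(n^{2/3})$.
\end{proof}

\noindent
{\em Remarks}: Two further properties of $d_f$ are worth noting.
\begin{enumerate}
\item The vector $g^A$ is obtained from $|A|+1$ values of $f$. For modular $f$ we have $R_f=\Jf=\JD$, and so
$d_f=\Jf$. This recovers \cite[Theorem~3]{kosub}, including the case $f(\emptyset)>0$.
\item If $\Jf$ satisfies all triangle inequalities up to an additive error $\varepsilon$, then
$\Jf\le d_f\le\Jf+3\varepsilon$, whatever the size of $X$. Indeed, the path from $A$ to $B$ through $A\cup B$
has length $R_f(A,B)$, so $\Jf-R_f\le\varepsilon$. For the pair $(A\cap B,A\triangle B)$, this bound reads
$\JD(A,B)-\Jf(A,B)\le\varepsilon$. Now apply Lemma~\ref{lem:greedy} and $\psi(\rho,z)\le z+(z-\rho)$.
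\end{enumerate}

Next we turn to the lower bounds. We represent strings by sets in a matroid. For most pairs of strings, the
union of the two sets will be almost independent. For a sparse random collection of pairs, the symmetric
difference will have only about half its full rank, and short protocols will not notice.

Fix an integer $K\ge2$; hidden constants may now depend on $K$. For positive integers $m,r,\lambda$, let
\[k\df mr,\qquad L\df(K+1)k,\qquad \tau\df4L/r=4(K+1)m,\qquad w\df\lambda^K,\qquad V\df[w]^k.\]
Let $\mu_h$ be the uniform distribution on the pairs $(x,y)\in V\times V$ at Hamming distance $h$.
A {\em rectangle} is a set $P\times Q$ with $P,Q\subseteq V$.

\begin{lemma}\label{lem:matroid}
There is an $r_0=r_0(K)$ with the following property. If $r\ge\max\{m,r_0\}$, $\lambda\ge3$, and
$\lambda^{K-1}\ge16\tau^2$, then there are a matroid rank function $f$ on $[L]\times[w]$ and distinct
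$L$-element sets $A_x$, $x\in V$, such that for every integer $h$ with $k/2\le h\le k$:
\begin{enumerate}
\item[(a)] With $\mu_h$-probability at least $0.99$, the pair $(x,y)$ satisfies
\[f(A_x\cup A_y)\ge L+Kk+h-r\qquad\text{and}\qquad f(A_x)\ge L-r.\]
\item[(b)] There is a measure $\nu_h$ on $V\times V$ of total mass at most $2$, supported on pairs with
\[f(A_x\triangle A_y)\le Kk+h+r,\]
such that $\mu_h(W)\le\nu_h(W)+0.02$ for every disjoint union $W$ of at most $\lambda^{r/400}$ rectangles.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity {\em negligible} if it is $e^{-\Omega(r)}$, uniformly in $m$ and $\lambda$.
Since $k\le r^2$ and $\tau=O(r)$, factors polynomial in $k$ and $\tau$ preserve this property.

\smallskip\noindent{\em The random choices.}
Append to each $x\in V$ an independent uniform string from $[w]^{Kk}$. If $\bar x\in[w]^L$ is the result,
let $A_x\df\{(i,\bar x_i)\mid i\in[L]\}$. We refer to $\{i\}\times[w]$ as a row. The part of $A_x$ in the first
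$k$ rows is the {\em head} of $x$, and the rest is its {\em tag}.

Let $N=|V|=\lambda^{Kk}$ and $\Lambda=\lambda^{r/100}$. For $k/2\le h\le k$, the number of strings at distance
$h$ from a given one is
\[D_h=\binom kh(w-1)^h\ge w^{k/3}=\lambda^{Kk/3}.\]
Independently of the tags, form a graph $G$ on $V$ by joining each pair at distance $h$, $k/2\le h\le k$,
independently with probability $p_h\df\Lambda/(kD_h)$. Every vertex has expected degree at most $\Lambda$.
For an edge $e=\{x,y\}$ at distance $h$, put $\ell_e\df Kk+h$, and let $S_e$ consist of both tags and the
symmetric difference of the heads. Then $A_x\triangle A_y\subseteq S_e$ and $|S_e|\le2\ell_e$.
Let $E$ be the set of edges that lie on no cycle of length at most $2\tau$.
For $Z\subseteq[L]\times[w]$ and $F\subseteq E$, define
\begin{align*}
\Phi(Z,F)&\df\Bigl|Z\cup\bigcup_{e\in F}S_e\Bigr|-\sum_{e\in F}(\ell_e-r),\\
f(Z)&\df\min\Bigl\{2L,\ \min_{F\subseteq E,\ |F|\le2\tau}\Phi(Z,F)\Bigr\}.
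\end{align*}
Every $F$ in this minimum is a forest. Taking $F=\{e\}$ shows that
\begin{equation}\label{eq:edge}
f(A_x\triangle A_y)\le f(S_e)\le\ell_e+r\qquad\text{for all } e=\{x,y\}\in E.
\end{equation}

\smallskip\noindent{\em Short paths are rare.}
Fix $x\ne y$. The expected number of paths of length $j$ from $x$ to $y$ is at most
$\Lambda^{j-1}\max_hp_h\le\Lambda^j\lambda^{-Kk/3}$. As $\Lambda^{2\tau}=\lambda^{0.08L}\le\lambda^{0.12Kk}$,
the probability that such a path exists with $j\le2\tau$ is negligible.

\smallskip\noindent{\em Forests have little overlap.}
Let $Y$ be either empty or a fixed pair $\{x,y\}$ at distance $h\ge k/2$.
A {\em $Y$-forest} is a rooted forest in $G$ with $j\le2\tau$ edges whose roots are the members of $Y$
(possibly isolated) and $c$ further vertices (not isolated). Then $c\le j$, and the number $v=|Y|+c+j$ of
vertices satisfies $v\le2(j+|Y|)$ and $v\le5\tau$.

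Go through the vertices, parents before children. For each vertex list the elements of its tag, and for each
non-root also list the elements of its head that are not in its parent's head.
The list has $Kk(|Y|+c)+\sum_e\ell_e$ entries. An entry is a {\em collision} if it repeats an earlier entry or
lies in the head of a member of $Y$. The number $\kappa$ of collisions does not depend on the order.
Call the forest {\em bad} if
\[\kappa>Kkc+r(j+|Y|)/2.\]
We claim that a bad $Y$-forest exists only with negligible probability.

The empty forest is not bad, so fix $c$ and $j$ with $j+|Y|\ge1$. Every candidate forest arises by choosing the
$c$ further roots and then, $j$ times, a parent, a distance $h'$, and a new child at distance $h'$ from that parent.
There are at most $N^c(vk)^j$ choices for the roots, the positions of the parents in the order, and the distances.
Summing over a child, weighted with the probability $p_{h'}$ of its edge, amounts to averaging over that child
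and multiplying by $\Lambda/k$. Therefore
\[\mathbb E\sum_{Y\text{-forests with }c,\,j}\lambda^\kappa~\le~N^c(v\Lambda)^j\cdot\max\mathbb E'\lambda^\kappa.\]
Here the maximum is over the choices just counted, and $\mathbb E'$ refers to the following process.
Each child is obtained from its parent by changing the letters in $h'$ random rows to uniform different letters,
and each vertex receives a fresh uniform tag. The process may repeat a string, but such outcomes only add
nonnegative terms.

In this process each of the at most $vL$ entries is, given its row and the past, uniform on at least $w-1$
elements. At most $v$ of them cause a collision. Using $w\ge9$ and $L=\tau r/4$, we have
\[\frac{\lambda vL}{w-1}\le\frac{5\tau^2r}{4}\cdot\frac{9}{8\lambda^{K-1}}\le\frac r8,\]
and hence
\[\mathbb E'\lambda^\kappa\le\Bigl(1+\frac{\lambda v}{w-1}\Bigr)^{vL}\le e^{vr/8}\le\lambda^{r(j+|Y|)/4}.\]
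Since $N^c=\lambda^{Kkc}$, the expected number of bad $Y$-forests with these $c,j$ is at most
\[(v\Lambda)^j\lambda^{-r(j+|Y|)/4}\le\bigl(5\tau\lambda^{-r/5}\bigr)^{j+|Y|}.\]
Summing over $c\le j\le2\tau$ proves the claim.

Let $Z_Y=\bigcup_{u\in Y}A_u$, and let $n_Y$ be the number of its elements in the first $k$ rows, so that
$n_Y$ is $0$ or $k+h$. If $F\subseteq E$ is the edge set of a $Y$-forest, all listed elements lie in
$Z_Y\cup\bigcup_{e\in F}S_e$. If the forest is not bad, this gives
\begin{equation}\label{eq:forest}
\Phi(Z_Y,F)~\ge~ n_Y+Kk(|Y|+c)+rj-\kappa~\ge~ n_Y+(Kk-r/2)\,|Y|+r|F|/2.
\end{equation}

\smallskip\noindent{\em The function $f$ is a matroid rank function.}
Except with negligible probability, no $\emptyset$-forest is bad. Assume this from now on.
By (\ref{eq:forest}), $\Phi(Z,F)\ge\Phi(\emptyset,F)\ge r|F|/2$ whenever $|F|\le2\tau$.
In particular $f(\emptyset)=0$. Adding an element to $Z$ raises $f(Z)$ by $0$ or $1$.
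It remains to check submodularity for two sets $Z,Z'$. If one of them has value $2L$, monotonicity suffices.
Otherwise their values are attained by sets $F,F'$ with fewer than $4L/r=\tau$ edges each.
Then $|F\cup F'|\le2\tau$, and
\begin{align*}
f(Z)+f(Z')&=\Phi(Z,F)+\Phi(Z',F')\\
&\ge\Phi(Z\cup Z',F\cup F')+\Phi(Z\cap Z',F\cap F')&&(\text{size of a union is submodular})\\
&\ge f(Z\cup Z')+f(Z\cap Z')&&(\text{definition of }f).
\end{align*}

\smallskip\noindent{\em Property (a).}
Fix $Y=\{x,y\}$ at distance $h$. Except with negligible probability, no path of length at most $2\tau$ joins
$x$ and $y$, and no $Y$-forest is bad. Then every $F\subseteq E$ with $|F|\le2\tau$ is the edge set of a
$Y$-forest. Since $L+Kk+h\le2L$, inequality (\ref{eq:forest}) yields $f(A_x\cup A_y)\ge L+Kk+h-r$.
As $|A_y\setminus A_x|\le Kk+h$, also $f(A_x)\ge L-r$. By Markov's inequality and a union bound over $h$,
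property (a) fails only with negligible probability.

\smallskip\noindent{\em Property (b).}
Let $\tilde\nu_h$ give mass $k/(N\Lambda)$ to each ordered pair at distance $h$ that is joined in $G$.
Then $\mathbb E\tilde\nu_h=\mu_h$. The number of such pairs in a fixed rectangle is a sum of independent
variables with values in $[0,2]$, and its mean is at most $N\Lambda/k$. Put $\varepsilon=6\sqrt{k/\Lambda}$,
which is less than $1$ for large $r$. By the Chernoff bound, $\tilde\nu_h$ and $\mu_h$ differ by more than
$\varepsilon$ on this rectangle with probability at most
$2\exp(-\varepsilon^2N\Lambda/(6k))=2e^{-6N}$. There are at most $4^N$ rectangles and $k$ values of $h$.
So, except with negligible probability, all these differences are at most $\varepsilon$.
In particular, the total mass of $\tilde\nu_h$ is at most $2$.

Let $\nu_h$ be the restriction of $\tilde\nu_h$ to $E$. By (\ref{eq:edge}) it has the required support.
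An edge is lost only if another short path joins its ends, and this event is independent of the edge itself.
So the expected lost mass is negligible, and except with negligible probability the lost mass is at most $0.01$
for every $h$. For $W$ as in (b) and large $r$, we conclude that
\[\mu_h(W)-\nu_h(W)\le0.01+\varepsilon\lambda^{r/400}=0.01+6\sqrt k\,\lambda^{-r/400}\le0.02.\]
All failure probabilities being negligible, a suitable outcome exists for $r\ge r_0$.
\end{proof}

On the curve we combine the lemma with the Gap-Hamming theorem of Chakrabarti and Regev \cite{chakrabarti}:
for two strings of $q^2$ bits, telling Hamming distance at most $q^2/2-q$ from distance at least $q^2/2+q$,
with public coins and error probability at most $1/3$, takes $\Omega(q^2)$ bits of communication.

\begin{theorem}\label{thm:lower}
Let $0<t<s\le\varphi(t)$ with $t<1$.
\begin{enumerate}
\item If $s<\varphi(t)$ then $C_{t,s}(n)\ge C^*_{t,s}(n)=\Omega(n)$.
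\item If $s=\varphi(t)$ then $C_{t,s}(n)=\Omega(n^{2/3})$, and $C^*_{t,s}(n)=\Omega(n^{2/5-\varepsilon})$ for
every fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\sigma\le t$ by $\varphi(\sigma)=s$, and fix $K\ge2$ with $K/(K+1)\ge t$.
We apply Lemma~\ref{lem:matroid} with $m\ge8$ divisible by $4$ and with the least admissible $\lambda$.
The values of $m$ and $r$ are chosen below. Let $T\df\lceil(K+3/4)k/t\rceil$, so that
\begin{equation}\label{eq:T}
T\ge L\qquad\text{and}\qquad Kk+3k/4~\le~ tT~\le~ Kk+3k/4+r.
\end{equation}
Take the direct sum with a free matroid on $T-L$ new elements, and add these elements to every $A_x$.
The lemma then holds with $T$ in place of $L$ in (a). The ground set has $O(kw)$ elements.

Consider a protocol for the family $\{A_x\mid x\in V\}$. At the price of a constant factor, assume that it errs
with probability at most $0.01$ and that the transcript contains the answer. Let $b$ be its cost, and suppose that
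\begin{equation}\label{eq:short}
b\le(r\log\lambda)/400.
\end{equation}
For $k/2\le h\le k$, write $\ell=Kk+h$, and let $\alpha_h$ be the probability of the answer ``far'' when
$(x,y)$ is drawn from $\mu_h$. We claim that
\begin{equation}\label{eq:alpha}
\alpha_h\ge2/3\quad\text{if }\ell\ge\sigma T+r,\qquad\qquad\alpha_h\le1/3\quad\text{if }h\le3k/4-2r.
\end{equation}

For the first claim, a pair as in (a) has $|A_x\cup A_y|\ge f(A_x\cup A_y)\ge T+\ell-r$, and therefore
$f(A_x\cap A_y)\le|A_x\cap A_y|\le T-\ell+r$. Hence
\[\Jf(A_x,A_y)\ge\frac{2(\ell-r)}{T+\ell-r}=\varphi\Bigl(\frac{\ell-r}{T}\Bigr)\ge s,\]
and so $\alpha_h\ge0.99^2$.

For the second claim, (\ref{eq:T}) gives $\ell\le tT-2r$. Let $V'=\{x\mid f(A_x)\ge T-r\}$.
Every pair of $V'\times V$ in the support of $\nu_h$ is close, because
$\JD(A_x,A_y)\le(\ell+r)/(T-r)\le t$. For fixed coins, the pairs of $V'\times V$ that receive the answer
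``far'' form a disjoint union $W$ of at most $2^b$ rectangles. Averaging over the coins,
\begin{align*}
\alpha_h&\le0.01+\mathbb E\,\mu_h(W)&&(\text{by (a)})\\
&\le0.03+\mathbb E\,\nu_h(W)&&(\text{by (b) and (\ref{eq:short})})\\
&\le0.05&&(\text{error probability on close pairs}).
\end{align*}
This establishes (\ref{eq:alpha}).

Let $s<\varphi(t)$, that is, $\sigma<t$. Choose a constant $m\ge4/(1-\sigma/t)$. By (\ref{eq:T}),
\[\sigma T=tT-(1-\sigma/t)\,tT\le(Kk+3k/4+r)-4r.\]
So $h=3k/4-2r$ satisfies both conditions in (\ref{eq:alpha}), which is impossible.
Thus (\ref{eq:short}) fails for all large $r$. Since $m$ and $w$ are constants, the ground set has $O(r)$
elements. Choosing $r=\Theta(n)$ and adding loops proves the first statement.

Let $s=\varphi(t)$, that is, $\sigma=t$. For a large integer $q$, choose $m=4q$ and
$r=q\lceil q/\log\lambda\rceil$. Then $\lambda=O(q^{2/(K-1)})$, $r\ge\max\{m,r_0\}$, and
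$r\log\lambda=\Theta(q^2)$. If (\ref{eq:short}) fails then $b=\Omega(q^2)$.
If it holds, we solve the Gap-Hamming problem with $b$ bits as follows.
The players repeat each of their $q^2$ bits $2r/q$ times, which fills $k/2$ positions.
Alice fills the other $k/2$ positions with one letter and Bob with another.
The resulting strings in $V$ have distance $h\ge k/2$, where $h\le3k/4-2r$ in the one case and
$h\ge3k/4+2r$ in the other. In the latter case $\ell\ge tT+r$ by (\ref{eq:T}).
Using public coins, the players permute the positions and, independently in each position, the alphabet $[w]$.
Their pair now has distribution $\mu_h$, so by (\ref{eq:alpha}) the protocol tells the two cases apart.
Again $b=\Omega(q^2)$.

Finally, $\log|V|=Kk\log\lambda=O(q^3)$, which gives the bound for $C_{t,s}$.
The ground set has $O(kw)=O(q^{5+2/(K-1)})$ elements, which gives the bound for $C^*_{t,s}$ when $K$ is large enough.
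\end{proof}

\begin{corollary}\label{cor:optimal}
Let $0<t<1$ and $a<\varphi(t)$. There is a matroid rank function $f$ such that every $d$ of negative type on
${\cal P}(X)$ with $d\ge\Jf$ satisfies $d(A,B)>a$ for some sets $A,B$ with $\JD(A,B)\le t$.
\end{corollary}

\begin{proof}
Choose $s$ with $\max\{a,t\}<s<\varphi(t)$. If the statement is false, then every matroid has vectors $u_A$
such that $d(A,B)=\|u_A-u_B\|_2^2$ is at most $a$ on close pairs and at least $s$ on far pairs.
We use random cosine features \cite{rahimi}. Let $\xi$ be a public standard Gaussian vector and $\omega$ a
public uniform angle. Each player independently draws a sign with mean $\cos(\langle\xi,u\rangle+\omega)$,
where $u$ is the vector of the player's set. The product of the two signs has expectation $e^{-d(A,B)/2}/2$.
So a number of signs depending only on $a$ and $s$ tells close pairs from far pairs.
This contradicts Theorem~\ref{thm:lower}.
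\end{proof}

\noindent
{\em Remarks}: We conclude with the scope of the lower bounds.
\begin{enumerate}
\item Letting $t\to0$ in Corollary~\ref{cor:optimal} shows that the factor $2$ in
Corollary~\ref{cor:sandwich} is optimal. In particular, \cite[Theorem~4]{kosub} cannot be strengthened from the
triangle inequality to negative type, even if $\JD$ may be replaced by any function between $\Jf$ and
$(2-\varepsilon)\JD$ for a fixed $\varepsilon>0$.
\item For $h=k$ we have $S_e=A_x\cup A_y$ in (\ref{eq:edge}). The argument for (\ref{eq:alpha}), without the
added elements, then shows that telling $f(A\cup B)\le L+r$ from $f(A\cup B)\ge2L-r$ takes $\Omega(r)$ bits.
So locating the rank of $A\cup B$ in a known matroid within an interval of any fixed ratio below $2$ can take
$\Omega(|X|)$ bits. Exchanging $f(A)$ and $f(B)$ achieves ratio $2$.
\item On the curve $s=\varphi(t)$, our bounds are tight in terms of the number of sets, but not in terms of the
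size of the ground set. We have only placed $C^*_{t,s}(n)$ between $\Omega(n^{2/5-\varepsilon})$ and $O(n^{2/3})$.
\end{enumerate}

\end{document}
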